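# Log-Linear Label Ranking in the Optimal Number of Passes

Claude

*Autonomous unpublished manuscript*

## Abstract

Log-linear label ranking fits a combination of base rankers to preference graphs by minimizing a convex loss. Dekel, Manning and Singer gave a boosting algorithm for this task and bounded the progress of each iteration, without a convergence rate. We give a boosting algorithm with the same cost per iteration, up to a constant, and a stronger progress theorem. For every graph decomposition, its loss is within a factor $1+\epsilon$ of the best loss attainable with normalized weights in $[-B,B]$ after $O(B\ln(2+\Delta)+B/\sqrt\epsilon)$ iterations. Here $\Delta\le B$ is at most logarithmic in the inverse of that best loss, suitably normalized. We show that both terms are necessary for all deterministic algorithms that access the data through matrix-vector products. We also show that on $m$ examples the original algorithm can need $\Omega(m/\ln m)$ iterations for a task that takes the new one $O(1)$.

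## 1 Introduction

This paper concerns the number of passes over the data needed to learn a label ranking function. In the framework of Dekel, Manning and Singer [3], each instance comes with a preference graph over the labels, the graph is decomposed into subgraphs, and each subgraph contributes a log-linear term to a loss $L$. Binary and multiclass logistic regression are special cases. Their algorithm builds on the parallel update of [2]. It computes two sums $W_j^+,W_j^-$ for each base ranker $j$ and changes all the weights at once. Their main theorem states that an iteration lowers the loss by at least

$$\frac1\rho\sum_j\Big(\sqrt{W_j^+}-\sqrt{W_j^-}\Big)^2,\tag{1}$$

where $\rho$ is the largest $\ell_1$ norm of the feature vector of an edge. They deduce convergence under compactness and uniqueness assumptions.

We ask how soon the loss comes within a *factor* $1+\epsilon$ of $L_B^\star$, the least loss of a weight vector $u$ with $\rho\|u\|_\infty\le B$. This is much more demanding than a small additive error per example, since $L_B^\star$ can be as small as $e^{-B}L(0)$. We replace Eq. (1) by a contraction inequality and obtain the iteration bound

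$$O\big(B\ln(2+\Delta_B)+B/\sqrt\epsilon\big),\qquad \Delta_B=\min\{B,\ \ln(Z/L_B^\star)\},\tag{2}$$

where $Z$ is a weighted count of the edges ($Z=m$ for binary logistic regression on $m$ examples). The dependence on $1/L_B^\star$ is thus doubly logarithmic. Since $\Delta_B\le B$, we also get a bound independent of the numbers of examples, labels, edges and base rankers. A matching lower bound shows that neither term can be improved. The change of algorithm is necessary, because the iteration count of the original one has no bound in terms of $B$ and $\epsilon$ alone.

Rates for boosting with one coordinate per iteration appear in [10, 15]. The closest guarantee of relative accuracy that we know is due to Axiotis and Sviridenko [1]. For binary logistic regression with $n$ features bounded by $M$, and $\|u\|_\infty\le R$, they reach loss $(1+\epsilon)L(u)+\omega$ with $O\big((nMR)^2(1/\epsilon+\ln(m/\omega))\big)$ gradient evaluations. Our algorithm needs $O\big(B(1/\sqrt\epsilon+\ln\ln(m/\omega))\big)$ iterations, where $B=\rho R\le nMR$.

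The dependence $1/\sqrt\epsilon$ is familiar for additive error. Parallel boosting was combined with momentum, using fixed curvature bounds, in [9]. Sherman [14] obtained acceleration in the $\ell_\infty$ geometry through area convexity, and his method was refined in [6, 7]. The solver of [5] for regularized box-simplex games yields $B/\sqrt\epsilon$ iterations for a single log-sum-exp term, up to factors polylogarithmic in the data size and the accuracy. Eq. (2) holds for sums of such terms and has no such factors. It also does not follow from an additive bound $O(mB^2/t^2)$, which can require $t$ exponential in $B$ to certify relative accuracy. Even a guarantee that the excess loss halves every $O(B)$ iterations gives a first term of order $B\Delta_B$, where we have $B\ln\Delta_B$.

Our algorithm uses Nesterov's averaging scheme [13], analyzed in the optimistic style of [16]. Its quadratic correction of the edge scores comes from the regularizer of [6, 14]. The doubly logarithmic term comes from crediting every edge with an artificial margin, which is then withdrawn geometrically. The general lower bound uses a resisting oracle [11] and chain functions [12]. Related lower bounds for matrix-vector access, for other problems, appear in [4, 8].

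Sec. 2 fixes notation and Sec. 3 presents the algorithm and its analysis. Sec. 4 proves the two lower bounds, and Sec. 5 summarizes.

## 2 Problem Setting

We are given examples $(\mathbf x_i,\mathbf G_i)$, $1\le i\le m$, and base rankers $h_1,\dots,h_n$. A decomposition procedure splits $\mathbf G_i$ into $s_i$ subgraphs with edge sets $E_{i,1},\dots,E_{i,s_i}$. Let $\Pi$ be the matrix with one row for each triple $(i,k,e)$ with $e\in E_{i,k}$, and with entries $h_j(\mathbf x_i,\mathrm{term}(e))-h_j(\mathbf x_i,\mathrm{init}(e))$. We discard zero columns and rescale so that the largest $\ell_1$ norm of a row is $\rho=1$. The loss of the ranker $\sum_j\lambda_jh_j$ is

$$L(\lambda)=F(\Pi\lambda),\qquad F(y)=\sum_{i=1}^m\frac1{s_i}\sum_{k=1}^{s_i}\ln\Big(1+\sum_{e\in E_{i,k}}\exp(y_{i,k,e})\Big).$$

The generalized ranking error of [3] is at most $L/\ln2$. We call the entries of $y$ *scores*.

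Write $\Pi=\Pi^+-\Pi^-$ for the split into positive and negative parts, and let $|\Pi|=\Pi^++\Pi^-$. Products, squares and absolute values of vectors are entrywise, and a dot denotes the inner product. The edge weights are $q(y)=\nabla F(y)>0$. In this notation, the algorithm of [3] starts from $\lambda=0$ and repeats

$$W^\pm=(\Pi^\pm)^\top q(\Pi\lambda),\qquad \lambda_j\leftarrow\lambda_j-\tfrac12\ln(W_j^+/W_j^-).\tag{3}$$

A *pass* takes arbitrary vectors $v,q$ and returns $\Pi^\pm v$ and $(\Pi^\pm)^\top q$. An iteration of Eq. (3) takes two passes, and an iteration of our algorithm takes three.

For $B\ge1$, the *box* is $[-B,B]^n$ and $L_B^\star$ is the minimum of $L$ over it. Let $Z=\sum_i s_i^{-1}\sum_k|E_{i,k}|$ and define $\Delta_B$ as in Eq. (2). Note that $\Delta_B$ is non-decreasing in $B$. The function $F$ is convex and increasing, so $F(-B\mathbf 1)\le L_B^\star$. Also $F(-\theta\mathbf 1)\le Ze^{-\theta}$. Therefore

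$$F(-\theta\mathbf 1)\le L_B^\star\quad\text{for all }\theta\ge\Delta_B.\tag{4}$$

We need three further properties of $F$.

**Lemma 1** *Let $q=q(y)$ and $q'=q(y')$.*

*(a) If $a\ge0$, then $F(y+a\mathbf 1)\le\min\{e^aF(y),\ F(y)+am\}$.*

*(b) If $\|\delta\|_\infty\le1$, then $F(y+\delta)\le F(y)+q\cdot\delta+q\cdot\delta^2$.*

*(c) If $\|y-y'\|_\infty\le\frac13$, then $F(y)-F(y')-q'\cdot(y-y')\ge\frac14\sum_r\frac{(q_r-q'_r)^2}{\min\{q_r,q'_r\}}$.*

**Proof** It suffices to treat one subgraph and then sum with weights $1/s_i$. Part (a) follows from $1+e^av\le(1+v)^{e^a}$ and $1+e^av\le e^a(1+v)$ for $v\ge0$.

Add a dummy edge of score $0$, and let $p,p'$ be the distributions on the edges proportional to $\exp(y_r)$ and $\exp(y'_r)$. On the real edges, $q=p/s_i$ and $q'=p'/s_i$. The change of loss in (b) is $\ln(1+\sum_rp_r(e^{\delta_r}-1))\le\sum_rp_r(\delta_r+\delta_r^2)$.

The left side of (c) is $\sum_r(p'_r\ln(p'_r/p_r)-p'_r+p_r)$. By Taylor's theorem, each term is at least $(p_r-p'_r)^2/(2\max\{p_r,p'_r\})$. Finally, $p_r$ and $p'_r$ are within a factor $e^{2/3}<2$ of each other. ∎

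## 3 Minimizing the Ranking Loss to Relative Accuracy

The algorithm is given in Fig. 1. Its step sizes may be any sequence satisfying

$$\frac1{20B}\ge\eta_0\ge\eta_1\ge\dots>0,\qquad \eta_t^2\ge(1-\eta_t)\,\eta_{t-1}^2.\tag{5}$$

---

INPUT: the matrix $\Pi$, a radius $B\ge1$, a margin $\theta\in[0,B]$, a vector $\lambda_0$ in the box, and step sizes $\eta_t$.

INITIALIZE: $z_0=g_0=0$ and $\theta_0=\theta$. Write $\mu_t=10\eta_t^2$.

ITERATE: For $t=1,2,\dots$

$$\begin{aligned}
\theta_t&=(1-\eta_t)\theta_{t-1}\\
\hat y_t&=\Pi\big((1-\eta_t)\lambda_{t-1}+\eta_tz_{t-1}\big)-\tfrac{\mu_t}2|\Pi|z_{t-1}^2-\theta_t\mathbf 1\\
q_t&=q(\hat y_t),\qquad W_t^\pm=(\Pi^\pm)^\top q_t,\qquad w_t=W_t^++W_t^-\\
g_t&=(1-\eta_t)g_{t-1}+\eta_t(W_t^+-W_t^-)\\
z_{t,j}&=-g_{t,j}/(\mu_tw_{t,j})\ \text{ clipped to }[-B,B]\qquad[1\le j\le n]\\
\lambda_t&=(1-\eta_t)\lambda_{t-1}+\eta_tz_t
\end{aligned}$$

Figure 1: Boosting with momentum and a vanishing artificial margin.

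---

We measure progress with a potential. For $t\ge0$, let

$$y_t=\Pi\lambda_t-\tfrac{\mu_t}2|\Pi|z_t^2-\theta_t\mathbf 1$$

be the scores after iteration $t$. Put $\hat y_0=y_0$, $q_0=q(y_0)$ and $w_0=|\Pi|^\top q_0$. Let $F_t(y)=F(\hat y_t)+q_t\cdot(y-\hat y_t)$ be the tangent plane at $\hat y_t$, and define

$$\delta_t=y_t-\hat y_t,\qquad V_t=q_t\cdot\delta_t^2,\qquad \Phi_t(u)=F_t(y_t)+\tfrac32V_t+g_t\cdot(u-z_t).$$

In particular, $\Phi_0(u)=F(\Pi\lambda_0-\theta\mathbf 1)$. Our main theorem shows that the excess of the potential over $L(u)$ contracts on each iteration, and that the potential controls the loss multiplicatively.

**Theorem 1** *For every training set, every decomposition procedure, every $u$ in the box and every $t\ge1$, the algorithm of Fig. 1 with step sizes as in Eq. (5) satisfies*

$$\Phi_t(u)-L(u)\le(1-\eta_t)\big(\Phi_{t-1}(u)-L(u)\big).\tag{6}$$

*Moreover, with $a_t=\theta_t+5\eta_t^2\|u\|_\infty^2$,*

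$$L(\lambda_t)\le\min\{e^{a_t}\Phi_t(u),\ \Phi_t(u)+a_tm\}.\tag{7}$$

**Proof** For all $s\ge0$, the vectors $\lambda_s,z_s$ lie in the box, and $\eta_sB\le\frac1{20}$, $\mu_sB\le\frac12\eta_s$, $\mu_sB^2\le\frac1{40}$. Since $z_s$ minimizes $g_s\cdot z+\frac{\mu_s}2w_s\cdot z^2$ over the box,

$$(g_s+\mu_sw_sz_s)\cdot(v-z_s)\ge0\quad\text{for all }v\text{ in the box}.\tag{8}$$

Fix $t$ and write $\eta=\eta_t$, $d=z_t-z_{t-1}$, $\nu=(1-\eta)\mu_{t-1}$ and $\|v\|_t^2=w_t\cdot v^2$. Eq. (5) gives $\frac{19}{20}\mu_t\le\nu\le\mu_t$. The rows of $\Pi$ have $\ell_1$ norm at most one, so Cauchy–Schwarz gives

$$q_t\cdot(|\Pi||v|)^2\le\|v\|_t^2\quad\text{for all }v.\tag{9}$$

We first bound the movement of the scores. From $\delta_t=\eta\Pi d-\frac{\mu_t}2|\Pi|(z_t^2-z_{t-1}^2)$ we get $\|\delta_t\|_\infty\le\frac1{10}+\frac1{80}=\frac9{80}$ and $|\delta_t|\le\frac32\eta|\Pi||d|$. By Eq. (9),

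$$\tfrac32V_t\le\tfrac{27}{80}\mu_t\|d\|_t^2\le\tfrac38\nu\|d\|_t^2.\tag{10}$$

Next,

$$\hat y_t-y_{t-1}=\eta\Pi(z_{t-1}-\lambda_{t-1})+\tfrac{\mu_{t-1}-\mu_t}2|\Pi|z_{t-1}^2+\eta\theta_{t-1}\mathbf 1$$

has $\ell_\infty$ norm at most $\frac1{10}+\frac1{80}+\frac1{20}=\frac{13}{80}$. Hence $\|\hat y_t-\hat y_{t-1}\|_\infty\le\frac{22}{80}<\frac13$.

We can now compare consecutive tangent planes. Let

$$X=\sum_r\frac{(q_{t,r}-q_{t-1,r})^2}{\min\{q_{t,r},q_{t-1,r}\}}.$$

By Lemma 1(c) and Cauchy–Schwarz,

$$\begin{aligned}
F_t(y_{t-1})-F_{t-1}(y_{t-1})&=F_t(\hat y_{t-1})-F(\hat y_{t-1})+(q_t-q_{t-1})\cdot\delta_{t-1}\\
&\le-\tfrac14X+\sqrt{XV_{t-1}}\ \le\ -\tfrac1{12}X+\tfrac32V_{t-1}.
\end{aligned}\tag{11}$$

The updates imply

$$y_t=(1-\eta)y_{t-1}+\eta\Pi z_t-\tfrac{\mu_t}2|\Pi|z_t^2+\tfrac\nu2|\Pi|z_{t-1}^2.$$

Apply the affine function $F_t$ to this identity. By convexity, $F_t(\Pi z_t)\le L(u)+\Pi^\top q_t\cdot(z_t-u)$. Using $\eta\Pi^\top q_t=g_t-(1-\eta)g_{t-1}$ and $\mu_t\ge\nu$, we obtain

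$$F_t(y_t)+g_t\cdot(u-z_t)\le(1-\eta)\big[F_t(y_{t-1})+g_{t-1}\cdot(u-z_{t-1}-d)\big]+\eta L(u)-\tfrac\nu2w_t\cdot(2z_{t-1}d+d^2).$$

By Eq. (8), $-(1-\eta)g_{t-1}\cdot d\le\nu\,w_{t-1}\cdot(z_{t-1}d)$. Together with Eq. (11), this yields

$$\Phi_t(u)-(1-\eta)\Phi_{t-1}(u)-\eta L(u)\le\tfrac32V_t-\tfrac{1-\eta}{12}X-\tfrac\nu2\|d\|_t^2+\nu(w_{t-1}-w_t)\cdot(z_{t-1}d).\tag{12}$$

By Cauchy–Schwarz and Eq. (9), the last term is at most

$$\nu B\,|q_t-q_{t-1}|\cdot(|\Pi||d|)\le\nu B\sqrt X\,\|d\|_t\le2\nu B^2X+\tfrac\nu8\|d\|_t^2\le\tfrac{1-\eta}{20}X+\tfrac\nu8\|d\|_t^2.$$

With Eq. (10), the right side of Eq. (12) is therefore non-positive. This proves Eq. (6).

To prove Eq. (7), let $\xi=\frac{\mu_t}2|\Pi|(z_t^2-u^2)$. Then $\|\xi\|_\infty\le\frac1{80}$, and Eq. (9) gives $q_t\cdot\xi^2\le\frac{\mu_t}{40}\|u-z_t\|_t^2$. By Eq. (8),

$$g_t\cdot(u-z_t)\ge\mu_tw_t\cdot\big(z_t(z_t-u)\big)=q_t\cdot\xi+\tfrac{\mu_t}2\|u-z_t\|_t^2\ge q_t\cdot\xi+3q_t\cdot\xi^2.$$

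Since $(\delta_t+\xi)^2\le\frac32\delta_t^2+3\xi^2$, Lemma 1(b) at $\hat y_t$ gives

$$\Phi_t(u)\ge F(\hat y_t+\delta_t+\xi)=F\big(\Pi\lambda_t-\tfrac{\mu_t}2|\Pi|u^2-\theta_t\mathbf 1\big)\ge F(\Pi\lambda_t-a_t\mathbf 1).$$

Lemma 1(a) now gives Eq. (7). ∎

The theorem explains the role of the artificial margin. If $\lambda_0=0$ and $\theta\ge\Delta_B$, the potential starts at or below $L(u)$ and stays there. The margin then enters only through the *exponent* in Eq. (7), where it decays geometrically while the step size is constant.

**Corollary 1** *Let $\lambda_0=0$, $1\le\theta\le B$, $t_0=\lceil20B\ln(80\theta)\rceil$ and $1/\eta_t=20B+\frac12\max\{0,t-t_0\}$. Put $\bar L=\max\{L_B^\star,F(-\theta\mathbf 1)\}$. For every $0<\epsilon\le\theta$,*

$$t\ge20B\ln\frac{2\theta}\epsilon+\frac{7B}{\sqrt\epsilon}\quad\Longrightarrow\quad L(\lambda_t)\le\min\{e^\epsilon\bar L,\ \bar L+\epsilon m\}.$$

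*If $\theta\ge\Delta_B$, and in particular if $\theta=B$, then $\bar L=L_B^\star$.*

**Proof** Eq. (5) holds because $\eta_{t-1}^{-2}\ge(\eta_t^{-1}-\frac12)^2\ge(1-\eta_t)\eta_t^{-2}$. Let $u$ attain $L_B^\star$. By Eq. (6), $\Phi_t(u)\le\bar L$ for all $t$, so it suffices to show that $a_t\le\epsilon$.

For $t\le t_0$ we have $a_t\le\theta e^{-t/(20B)}+\frac1{80}$. For $t\ge t_0$, Eq. (5) gives $\theta_t\le\theta_{t_0}\eta_t^2/\eta_{t_0}^2\le5B^2\eta_t^2$, and so

$$a_t\le\frac{40B^2}{(40B+t-t_0)^2}\le\frac1{40}.$$

If $\epsilon\ge\frac1{40}$, whichever bound applies is at most $\epsilon$. Otherwise $t\ge t_0-1+7B/\sqrt\epsilon$, and the second bound is at most $\frac{40}{49}\epsilon$. The last claim is Eq. (4). ∎

Taking $\theta=\min\{B,\max\{1,\ln(Z/\omega)\}\}$ gives $\bar L\le\max\{L_B^\star,\omega\}$, which yields the comparison with [1] made in Sec. 1. The algorithm of [3] has no parameters, and restarts remove ours at the cost of a constant factor.

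**Corollary 2** *There is a restart schedule for Fig. 1, taking only the data as input, with the following property. For all $B\ge1$ and $0<\epsilon\le1$ simultaneously, after $O(B\ln(2+\Delta_B)+B/\sqrt\epsilon)$ iterations in total it has found a vector of loss at most $(1+\epsilon)L_B^\star$.*

**Proof** Each run uses a radius $b\in\{1,2,4,\dots\}$ and the constant step size $1/(20b)$. Let $b_0$ be the power of two in $[B,2B)$.

A *cold run* starts from $0$ with a margin $\theta\in[1,b]$ and lasts $\lceil20b\ln(80\theta)\rceil$ iterations. By Thm. 1, its final loss lies between $L_b^\star$ and $e^{1/40}\max\{L_b^\star,F(-\theta\mathbf 1)\}$.

The *sweep* takes the radii in increasing order. At radius $b$ it makes cold runs with $\theta=\min\{b,2^{2^j}\}$ for $j=0,1,\dots$. It moves to the next radius when $\theta=b$ or the final loss exceeds $e^{1/40}F(-\theta\mathbf 1)$. In either case that loss is at most $e^{1/40}L_b^\star$. The sweep moves on at the latest when $\theta\ge\min\{b,\Delta_b+1\}$, so radius $b$ costs $O(b\ln(2+\Delta_b))$ iterations.

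Within $O(B\ln(2+\Delta_B))$ iterations, the sweep has therefore either finished radius $b_0$ or completed a run at that radius with $\theta\ge\Delta_B$. In both cases it has found a vector in $[-b_0,b_0]^n$ of loss at most $e^{1/40}L_B^\star$.

The schedule proceeds in rounds $H=1,2,4,\dots$. Round $H$ advances the sweep by $H$ iterations and then makes one *warm run* for each $b=1,2,4,\dots,H$. A warm run has $\theta=0$ and lasts $60b$ iterations. It starts from the best vector in $[-b,b]^n$ among $0$ and all earlier outputs. The round costs $O(H)$ iterations.

Consider a round with $H\ge b_0$ in which the sweep has found the vector above. We claim that for $b\ge b_0$ and $\beta=(b_0/b)^2$, the warm run ends with loss at most $(1+\beta/10)L_B^\star$. It starts with loss at most $(1+0.4\beta)L_B^\star$, by the sweep if $b=b_0$ and by induction otherwise. Since $(1-\frac1{20b})^{60b}<\frac1{20}$, Thm. 1 bounds its final loss by

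$$e^{\beta/80}(1+\beta/50)L_B^\star\le(1+\beta/10)L_B^\star.$$

This proves the claim. The first such round with $H\ge b_0/\sqrt\epsilon$ gives the result. ∎

## 4 Lower Bounds

Both lower bounds use two labels and one edge per example. Any matrix $\Pi$ arises this way, by letting $h_j$ vanish on the preferred label of example $r$ and equal $\Pi_{r,j}$ on the other label. Then $Z=m$ and $L(\lambda)=\sum_r\ell((\Pi\lambda)_r)$, where $\ell(s)=\ln(1+e^s)$.

We first consider an arbitrary deterministic algorithm that learns about $\Pi$ only through passes. It may know the dimensions and the parameters $B,\Delta$ below, compute without limit between passes, and output a vector outside the box.

**Theorem 2** *Let $6\le\Delta\le B$ and $T\ge1$. For every deterministic algorithm making $T$ passes, there is a training set with $\rho=1$ and $\Delta_B\le\Delta$ on which its output $\lambda$ satisfies*

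$$\ln\frac{L(\lambda)}{L_B^\star}\ge\max\Big\{\frac\Delta2e^{-9T/B}-3,\ \ \frac1{40}\min\Big\{1,\frac B{33T}\Big\}^2\Big\}.$$

Guaranteeing $L(\lambda)\le e^\epsilon L_B^\star$ thus requires $T\ge\frac B9\ln\frac\Delta{2\epsilon+6}$. When $\epsilon<\frac1{40}$, it also requires $T\ge B/(210\sqrt\epsilon)$. For $24\le\Delta\le B$ and $0<\epsilon\le\Delta/8$, the first logarithm is at least $\ln2$ and differs from $\ln(2\Delta/\epsilon)$ by $O(1+1/\sqrt\epsilon)$. Comparing with Corollary 1 for $\theta=\Delta$, the optimal number of passes in this range is

$$\Theta\big(B\ln(\Delta/\epsilon)+B/\sqrt\epsilon\big).$$

The proof hides a chain inside the data. A *chain* is given by numbers $f_1,\dots,f_K>0$, $\alpha_0>0$ and $\gamma\in[0,1]$. Put $f_{K+1}=0$, $a_0=0$, $b_0=\gamma$, and for $1\le k\le K$,

$$\alpha_k=f_k+f_{k+1},\qquad a_k=f_k/\alpha_k,\qquad b_k=f_{k+1}/\alpha_k.$$

With $\alpha=\sum_{k=0}^K\alpha_k$, the loss of the chain at $x\in\mathbb R^K$ is

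$$C(x)=\frac1\alpha\sum_{k=0}^K\alpha_k\,\ell(\sigma_k),\qquad \sigma_k=a_kx_k-b_kx_{k+1}.$$

Terms multiplied by $a_0=0$ or $b_K=0$ are omitted throughout. Let $C_T$ be the infimum of $C$ over vectors with $x_k=0$ for all $k>T$.

**Lemma 2** *Fix a chain with $K>T$ and a number $0<\xi\le\frac12$. For every deterministic algorithm making $T$ passes, there is a training set with $\rho=1$ on which its output has loss at least $(1-\xi)mC_T$, while*

$$(1-\xi)\,m\inf_xC(x)\le L_B^\star\le e^{2B\xi}\,m\min_{\|x\|_\infty\le B}C(x).$$

**Proof** Let $m=2n$ and $f=\sum_kf_k$. We construct *row classes* $\psi_0,\dots,\psi_K$ and *column classes* $\phi_1^\pm,\dots,\phi_K^\pm$. These are vectors in $[0,1]^n$, and each of the two families sums to $\mathbf 1$. The *mass* of a class is the sum of its entries. We prescribe mass $n\alpha_k/\alpha$ for $\psi_k$ and mass $nf_k/(2f)$ for $\phi_k^\pm$, and take $n$ so large that every mass is at least $4K^2/\xi$. Let $\bar\phi$ denote $\phi$ divided by its mass, and set

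$$P=\sum_{k=0}^K\psi_k\big(a_k\bar\phi_k^++b_k\bar\phi_{k+1}^-\big)^\top,\qquad P'=\sum_{k=0}^K\psi_k\big(a_k\bar\phi_k^-+b_k\bar\phi_{k+1}^+\big)^\top,\qquad \Pi=\begin{pmatrix}P\\-P'\end{pmatrix}.$$

The rows have $\ell_1$ norm at most one. A pass amounts to submitting $v,q,q'\in\mathbb R^n$ and receiving $Pv$, $P'v$, $P^\top q$ and $P'^\top q'$.

We choose the classes while the algorithm runs. For each family, keep a remainder $R$, initially $\mathbf 1$, and a list of vectors, initially $\{\mathbf 1\}$. To create a class whose mass is a fraction $\beta$ of the mass of $R$, choose a vertex of the polytope

$$\{\phi:\ 0\le\phi\le R,\ \ \phi\cdot v=\beta R\cdot v\ \text{ for all listed }v\}$$

and subtract it from $R$. The polytope contains $\beta R$, so a vertex exists. Each listed vector has the same weighted average on the new class, the old remainder and the new remainder (if nonzero). It therefore has the same average on all classes created after it was listed.

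Create $\psi_0$ first. On pass $s$, add $v$ to the column list and $q,q'$ to the row list, and create $\psi_s$ and $\phi_s^\pm$. After the last pass, add the output to the column list and create all remaining classes.

We check that the answer to pass $s$ does not depend on later choices. Let $\bar v$ and $\bar q$ be the common averages of $v$ and $q$ on the classes of index at least $s$. In $Pv$, the terms with $k\ge s$ add up to $\bar v(\mathbf 1-\sum_{k<s}\psi_k)$. In $P^\top q$, every $\phi_k^\pm$ with $k>s$ has coefficient $2f\bar q/\alpha$, because $\alpha_ka_k=\alpha_{k-1}b_{k-1}=f_k$. These terms add up to a known multiple of the column remainder. All other terms involve only existing classes, and the same reasoning applies to $P'$. The answers are thus consistent with the final matrix.

Each list has at most $2K$ vectors, so a vertex has at most $2K$ coordinates strictly between $0$ and $R_j$. Each family has at most $2K$ classes. Hence all but $4K^2$ of its indices are *pure*, meaning that they belong entirely to one class. Pure indices carry at least a fraction $1-\xi$ of the mass of every class. A pure row of $\psi_1$ has norm one, so $\rho=1$.

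Given any $\lambda$, let $x_k=\frac12(\bar\phi_k^+-\bar\phi_k^-)\cdot\lambda$. If $r$ is a pure index of $\psi_k$, the two scores $(P\lambda)_r$ and $-(P'\lambda)_r$ have mean $\sigma_k$. By convexity, $L(\lambda)\ge(1-\xi)mC(x)$. For the output of the algorithm, $x_k=0$ when $k>T$. This proves both lower bounds.

Conversely, given $\|x\|_\infty\le B$, the vector $u=\sum_kx_k(\phi_k^+-\phi_k^-)$ lies in the box, and $\bar\phi_k^\pm\cdot u$ is within $2B\xi$ of $\pm x_k$. Both scores of index $r$ are then at most $\sum_k\psi_{k,r}\sigma_k+2B\xi$. Convexity and Lemma 1(a) give $L(u)\le e^{2B\xi}mC(x)$. ∎

**Proof of Theorem 2** We give one chain for each term of the maximum. In both cases $\ln(C_T/\min_{\|x\|_\infty\le B}C(x))$ strictly exceeds that term, and $\inf C\ge2e^{-\Delta}$. Lemma 2 with small $\xi$ then gives the claimed ratio. It also gives $L_B^\star\ge me^{-\Delta}$, so that $\Delta_B\le\Delta$.

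For the first term, take $K=2T$, $\alpha_0=K$, $\gamma=0$ and $f_k=e^{c_k}$, where $c_k=\frac\Delta2(1-3/B)^k$. At $x=-B\mathbf 1$ and for $1\le k<K$,

$$\sigma_k=-B\tanh\frac{3c_k}{2B}\le-c_k,$$

since $\tanh v\ge2v/3$ on $[0,1]$. Also $\sigma_K=-B\le-c_K$. From $\alpha_k\le2e^{c_k}$ and $\ell(s)\le e^s$ we get $\alpha C(x)\le3K$.

If instead $x_k=0$ for $k>T$, then the last $T$ scores vanish, so $\alpha C_T\ge Te^{c_K}\ln2$. The logarithm of the ratio is at least $c_K-\ln(6/\ln2)>c_K-3$. Moreover $c_K\ge\frac\Delta2e^{-9T/B}$, because $\ln(1-v)\ge-\frac32v$ on $[0,\frac12]$. Finally, $\alpha\le3Ke^{\Delta/2}$, so the term $k=0$ alone gives $C\ge\frac{\ln2}3e^{-\Delta/2}\ge2e^{-\Delta}$.

For the second term, take $K=16T+1$ and $f_1=\dots=f_K=1$. Let $M=2K-1$, so that $32T\le M\le33T$. Put $\tau=\min\{1,B/M\}$, $\alpha_0=(1+\tau)M$ and $\gamma=1/M$. Then $\alpha=(2+\tau)M$, and $\alpha_k\sigma_k=x_k-x_{k+1}$ for $k\ge1$, with $x_{K+1}=0$.

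The point $x_k=\tau(2(K-k)+1)$ has $\|x\|_\infty\le B$. It gives $\sigma_0=-\tau$ and $\sigma_k=\tau$ for $k\ge1$. From $\ell(s)\le\ln2+s/2+s^2/8$ we get

$$\alpha C(x)\le\alpha\ln2-M\tau^2/8.$$

Now suppose that $x_k=0$ for $k>T$. For $k=0$, use $\ell(s)\ge\ln2+s/2$. For $1\le k\le T$, use $\ell(s)\ge\ln2+(1+\tau)s/2-\tau^2$. The latter follows from $\ell(s)\ge ps-p\ln p-(1-p)\ln(1-p)$ at $p=(1+\tau)/2$. The linear terms cancel, and so

$$\alpha C_T\ge\alpha\ln2-2T\tau^2\ge\alpha\ln2-M\tau^2/16.$$

The logarithm of the ratio is at least $M\tau^2/(16\alpha\ln2)>\tau^2/40$. Finally, for every $x$, Jensen's inequality gives $\alpha C(x)\ge M\ell(-x_1/M)+M\ell(x_1/M)\ge2M\ln2$. Hence $C\ge\frac23\ln2\ge2e^{-\Delta}$. ∎

We now turn to the original algorithm. In the next construction its first step overshoots in one weight. A sequence of further weights then amplifies the overshoot exponentially, and the last of them can return only slowly.

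**Theorem 3** *There are absolute constants $B$ and $c>0$ with the following property. For arbitrarily large $m$, there is a training set with $m$ examples, $O(\ln m)$ base rankers and $\rho=1$ on which the algorithm of Eq. (3) has loss at least $2L_B^\star$ throughout its first $cm/\ln m$ iterations.*

**Proof** For a constant $D$, let $\kappa_k=1/(3^kD)$, $\beta_k=\kappa_k\ln(1/\kappa_k)$ and $t_k=4k^2$. The series $\sum_{k\ge1}(t_k+t_{k+1})\beta_k$ tends to $0$ as $D\to\infty$. Fix $D\ge32$ so that it is at most $0.04$. Let $H=\lceil e^{6D}\rceil$ and $B=2\ln H$.

For $K\ge2$, name the weights $\zeta_1,\dots,\zeta_K,\zeta_*$, and write $\zeta_0=0$ and $\omega_k=3^{K-k}$. The training set consists of

- $\omega_k$ examples of score $(\zeta_k-3\zeta_{k-1})/4$, for each $1\le k\le K$;
- $\omega_k$ examples of score $-\kappa_k\zeta_k$, for each $1\le k\le K$;
- $H\omega_1$ examples of score $-(\zeta_1+\zeta_*)/2$, and one example of score $\zeta_*/B$.

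Thus $\rho=1$ and $m=3^K(1+H/3)$. Every column has entries of both signs, so Eq. (3) is well defined. Setting $\zeta_*=B$ and all other weights to zero shows that

$$L_B^\star\le3^K\ln2+\omega_1+\ell(1)\le2\cdot3^K.$$

On the other hand, applying $\ell(s)\ge s$ to the first group and telescoping gives $L\ge\zeta_K/4$ everywhere. It remains to show that $\zeta_K$ becomes large and stays large.

The weight $\zeta_k$ has a positive coefficient only in the examples of score $(\zeta_k-3\zeta_{k-1})/4$. Writing $(s)_+=\max\{s,0\}$, we have

$$W_k^+\le\tfrac14\omega_ke^{-(3\zeta_{k-1}-\zeta_k)_+/4},\qquad W_k^-\ge\tfrac12\omega_k\kappa_ke^{-(\kappa_k\zeta_k)_+}.$$

Let $v_k=\kappa_k\zeta_k$. After one iteration, the new value of $v_k$ is at least

$$v_k+\tfrac18(v_{k-1}-v_k)_+-\tfrac{\kappa_k}2(v_k)_+-\tfrac{\kappa_k}2\ln\tfrac1{2\kappa_k}.$$

This expression is non-decreasing in both $v_k$ and $v_{k-1}$, so it remains a lower bound when both are capped at $1$. The two subtracted terms then total at most $\beta_k$. If $d_k(t)$ denotes $(1-v_k)_+$ after $t$ iterations, it follows that

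$$d_k(t+1)\le\min\big\{d_k(t),\ \tfrac78d_k(t)+\tfrac18d_{k-1}(t)\big\}+\beta_k.\tag{13}$$

On the first iteration, $W_1^-/W_1^+\ge2H$. So $\zeta_1\ge3D$ after it, which gives $d_1(1)=0$ and $d_1(t_1)\le t_1\beta_1$.

Let $k\ge2$. The first bound in Eq. (13) gives $d_k(t_{k-1})\le1+t_{k-1}\beta_k$. It also gives $d_{k-1}(t)\le d_{k-1}(t_{k-1})+t_k\beta_{k-1}$ for $t_{k-1}\le t\le t_k$. Applying the second bound over these $8k-4$ iterations yields

$$d_k(t_k)\le(7/8)^{8k-4}+d_{k-1}(t_{k-1})+t_k(\beta_{k-1}+\beta_k).$$

Since $\sum_{k\ge2}(7/8)^{8k-4}\le\sum_{k\ge2}e^{1/2-k}<0.36$, we conclude that $d_K(t_K)\le0.4$.

By Eq. (13), $d_K\le\frac12$ still holds at time $t^*=t_K+\lfloor1/(10\beta_K)\rfloor$. At that time $\zeta_K\ge3^KD/2$, and so $L\ge4\cdot3^K\ge2L_B^\star$. By Eq. (1), which is Thm. 1 of [3], the loss never increases, so the same bound holds at all earlier times. Finally, $t^*=\Omega(3^K/K)=\Omega(m/\ln m)$. ∎

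On these training sets, Corollary 1 with $\theta=B$ and $\epsilon=\frac12$ brings the loss below $2L_B^\star$ in a number of iterations that does not depend on $m$.

## 5 Summary

We replaced the progress bound of [3] by a contraction inequality for a boosting algorithm built from the same two sums per base ranker. The resulting guarantee is multiplicative, holds for every graph decomposition, and needs no assumption on the minimizers of the loss. Its dependence on the radius, the accuracy and the optimal loss is the best possible, up to constants, for deterministic algorithms that work by passes. The original update admits no guarantee of this kind. Thm. 2 does not cover randomized algorithms or algorithms that read the entries of the data directly, and we leave their complexity open.
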